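\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\G}{\mathcal G}
\newcommand{\PP}{\mathbb P}
\newcommand{\bZ}{\mathbf Z}
\begin{document}

\noindent{\large\bf The $n^{-1/4}$ Rate Does Not Justify Plug-in Inference for Deep Conditional Hazard Estimators}

\vspace{.2in}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract:}
It has been asserted that smooth linear functionals of a deep neural network estimator of a conditional hazard are asymptotically normal, without bias correction, once its error bound is $o(n^{-1/4})$. We show that this is false for the exact likelihood maximizer over fully connected ReLU networks with parameters bounded by one. We assume a covariate density bounded above and below and a probability of complete follow-up bounded below.

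When approximation error dominates estimation error, we prove a nonasymptotic lower bound on the worst-case plug-in bias that holds for most architectures. It exceeds the product bound for linear sieves by a power of the smallest of the width, the depth and the ratio of the two errors. With $p$ covariates and any H\"older exponent $\alpha>(p+1)/2$, this yields a fixed hazard, a fixed weight and a sequence of architectures with the following behavior along a subsequence. The estimator converges faster than $n^{-1/4}$, the standardized functional diverges polynomially, and the one-sample test rejects a true hypothesis with probability tending to one.

We treat the opposite regime for networks of fixed width, finite-precision hidden layers and depth between $\log n$ and $o(\sqrt n)$. If one independent uniform covariate has no effect, the efficient expansion fails at most depths for a fixed trigonometric weight. Real-valued networks of rate-optimal or larger size are not covered.

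\section{Introduction}

Right-censored survival times are usually related to covariates through the proportional hazards model (Cox, 1972), the accelerated failure time model (Buckley and James, 1979) or the additive hazards model (Lin and Ying, 1994). Each comes with standard errors and tests, and each restricts the shape of the conditional hazard. Deep neural networks (DNNs) have been used to weaken these restrictions (Katzman et al., 2018; Kvamme et al., 2019; Zhong et al., 2022).

Su et al.\ (2024) dispense with the baseline hazard and maximize the full likelihood over networks that take both time and covariates as inputs. Their Theorem 4.1 states that smooth linear functionals of the maximizer are asymptotically normal whenever their bound on its error is $o(n^{-1/4})$. Their tests are built on that theorem. The statement is attractive because one fitted network would then serve for both prediction and inference.

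For linear sieves such as splines, results of this kind are classical (Donald and Newey, 1994; Newey, 1994; Shen, 1997). The residual is orthogonal to the sieve, so the bias of a functional is a product of two approximation errors. Plug-in normality has also been studied for shallow networks (Chen and White, 1999; Shen et al., 2019), for sparse deep networks in the partially linear Cox model (Zhong et al., 2022), and for penalized nonlinear sieves under high-level conditions (Chen et al., 2023). Another line of work corrects the bias explicitly (Farrell et al., 2021; Gu et al., 2026).

The available negative results do not say whether a deep likelihood maximizer needs such a correction. Model selection and adaptive priors can bias linear functionals (Leeb and P\"otscher, 2005; Castillo and Rousseau, 2015), but those procedures have an explicit form. The lower bounds of Gu et al.\ (2026) are worst cases over classes of learners, and those of Ding et al.\ (2026) concern the supremum norm. We know of no published lower bound for smooth functionals of the exact maximizer over a fully connected deep network. The difficulty is that almost nothing is known about what this maximizer looks like.

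This paper makes three contributions. First, for networks smaller than the rate-optimal size, we prove that the product bound fails for most architectures, by a factor that can be as large as a power of the depth (Theorem~\ref{bias}). Second, we construct a fixed hazard and a fixed weight that contradict Theorems 4.1 and 4.2 of Su et al.\ (2024). Along a subsequence the functional is not even $\sqrt n$-consistent, and the size of the test tends to one (Theorems~\ref{fixed} and~\ref{test}). Third, for networks of fixed width with finite-precision hidden layers, we show that more depth does not restore the efficient expansion, up to depth $o(\sqrt n)$. This holds for most depths, at hazards that do not involve one independent uniform covariate (Theorem~\ref{finite}).

Neither proof describes the maximizer. Both use the fact that a slightly larger network can change the coordinates of its input. Suppose that a network could absorb any smooth perturbation of its target at almost no cost. A change of coordinates would move the perturbation to a fine scale and make room for another one. Repeating this would store more information than the network can hold. The supporting tools are standard: entropy lower bounds for approximation (compare Yarotsky, 2017), the folding map (Telgarsky, 2016), and second-moment bounds for mixtures over signs (Ingster and Suslina, 2003).

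Section 2 defines the estimator and Section 3 gives the nonasymptotic bound. Section 4 treats asymptotic normality and testing, and Section 5 lists what remains open. All proofs are in the supplementary materials that follow Section 5.

\section{Methodology}
\subsection{Deep Neural Networks}

Put $d=p+1$ and fix $B>1$. For $N\ge d$ and $L\ge1$, let $\G(N,L)$ consist of the functions
\[
g=\mathcal A_L\circ\sigma\circ\mathcal A_{L-1}\circ\cdots\circ\sigma\circ\mathcal A_0:[0,1]^d\to[-B,B].
\]
Here $\sigma(z)=\max(z,0)$ acts coordinatewise, each of the $L$ hidden layers has $N$ units, and the $\mathcal A_l$ are affine maps with all weights and shifts in $[-1,1]$. This is the class of Su et al.\ (2024) with equal widths. It is compact in the supremum norm. It increases with $N$ and $L$, since one can add idle units or a layer that copies the inputs. At sample size $n$ its complexity is measured by
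\[
K=K(N,L,n)=N^2L(L\log N+\log n).
\]
Up to constants, $K/n$ is the estimation term in the error bound of Su et al.\ (2024, Theorem 3.1).

\subsection{Estimation}

Let $T$ be a survival time, $C$ a censoring time and $X\in[0,1]^p$ a covariate vector. Follow-up ends at time one. We observe $n$ independent copies of $Z=(Y,\Delta,X)$, where $Y=\min(T,C,1)$ and $\Delta=I\{T\le\min(C,1)\}$. The conditional hazard of $T$ is $\exp\{g_0(t,x)\}$. The log-likelihood and its derivative in a direction $h$ are
\begin{align*}
l(g)&=\Delta g(Y,X)-\int_0^Ye^{g(s,X)}\,ds,\\
\psi(g)[h]&=\Delta h(Y,X)-\int_0^Ye^{g(s,X)}h(s,X)\,ds.
\end{align*}
Write $\PP_n$ for the empirical measure and $\PP$ for the law of one observation. The estimator $\hat g_n$ maximizes $\PP_nl(g)$ over a class of networks, with ties broken by any fixed measurable rule. Its plug-in error for the weight $h$ is
\[
b_n(h)=\PP\big[\Delta h(Y,X)\{\hat g_n(Y,X)-g_0(Y,X)\}\big],
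\]
where $\hat g_n$ is held fixed in the expectation. The expansion in question is
\begin{equation}\label{clt}
\sqrt n\,b_n(h)=\sqrt n\,\PP_n\psi(g_0)[h]+o_p(1).
\end{equation}
It implies a centered normal limit with variance $\sigma_h^2=\PP\{\psi(g_0)[h]\}^2$.

\section{Nonasymptotic Bias Bound}

Let $\lfloor\alpha\rfloor$ be the largest integer strictly below $\alpha$. The H\"older norm $\|f\|_{C^\alpha}$ is the sum of the supremum norms of the derivatives of order at most $\lfloor\alpha\rfloor$ and the $(\alpha-\lfloor\alpha\rfloor)$-H\"older seminorms of those of top order. Let $\mathcal C^\alpha(B_0)$ be the ball of radius $B_0$, and let $\|\cdot\|_2$ be the Lebesgue $L_2$ norm on $[0,1]^d$. Throughout, the law of $(X,C)$ is fixed and satisfies the following conditions for some $c_0\ge1$.
\begin{itemize}
\item[(C1)] $X$ has a density $f_X$ with $c_0^{-1}\le f_X\le c_0$ on $[0,1]^p$.
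\item[(C2)] $T$ and $C$ are independent given $X$, and $P(C\ge1\mid X)\ge c_0^{-1}$.
\end{itemize}
Uniform covariates with independent exponential censoring satisfy these conditions and those of Su et al.\ (2024).

\begin{theorem}[Nonasymptotic bias bound]\label{bias}
Assume (C1) and (C2). Let $\alpha>d/2$, $\beta>0$ and $B_0>0$. There are positive constants $c,c',m_0$, depending only on $d,\alpha,\beta,B_0,B,c_0$, with the following property. Let the integers $n,N,L,m$ satisfy
\begin{equation}\label{range}
m_0\le m\le c\min\big\{N,\ L,\ \sqrt n\,K^{-\alpha/d-1/2}\big\},\qquad K=K(N,L,n).
\end{equation}
For all but a fraction $c'm/\min(N,L)$ of the integer pairs $(N',L')\in[N,2N]\times[L,2L]$, there exist $g_0\in\mathcal C^\alpha(B_0)$ and $h\in\mathcal C^\beta(B_0)$ such that, with probability at least $1-2e^{-K}$ under $g_0$, every maximizer $\hat g_n$ over $\G(N',L')$ satisfies
\begin{equation}\label{main}
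\|\hat g_n-g_0\|_2\le c'K^{-\alpha/d}
\qquad\text{and}\qquad
|b_n(h)|\ge c\,m^{\beta/d-1/2}\,K^{-(\alpha+\beta)/d}.
\end{equation}
The same holds for every network whose value of $\PP_nl$ is within $K/n$ of the maximum.
\end{theorem}

For $d/2<\beta\le\alpha$, the bias of a spline sieve of dimension $K$ is $O(K^{-(\alpha+\beta)/d})$. Theorem~\ref{bias} shows that networks of complexity $K$ lose the further factor $m^{\beta/d-1/2}$.

The last entry in \eqref{range} is the ratio of the approximation error $K^{-\alpha/d}$ to the estimation error $\sqrt{K/n}$. If this ratio and the width are both at least $L$, and $L$ is large, then $m$ can be a small multiple of $L$. The loss is then of order at least $L^{\beta/d-1/2}$ for, say, 99\% of the architectures in the box.

\section{Asymptotic Results}
\subsection{Asymptotic Functional Normality}

In Theorem~\ref{bias} the hazard and the weight depend on $n$. We now remove this dependence. We use the architectures of Su et al.\ (2024, Theorem 3.1), with both of their indices equal to $j$:
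\begin{equation}\label{arch}
N_j=38(\lfloor\alpha\rfloor+1)^2d^{\lfloor\alpha\rfloor+1}j\lfloor\log_2(8j)\rfloor,
\qquad
L_j=21(\lfloor\alpha\rfloor+1)^2j\lfloor\log_2(8j)\rfloor .
\end{equation}
Put $a=\alpha/d$ and
\[
\nu_0=\max\Big\{\frac{14a+1}{4},\ 2a+1+\frac{4a-2}{2a+1}\Big\}.
\]
For every $a>1/2$ we have $2a+1<\nu_0<4a$.

\begin{theorem}[Failure of $\sqrt n$-consistency]\label{fixed}
Assume (C1) and (C2). Let $\alpha>d/2$, $B_0>0$ and $\nu_0<\nu<4a$. There exist fixed functions $g_0,h\in\mathcal C^\alpha(B_0)$ with $0<h\le1$, integers $j_n\asymp n^{1/(4\nu)}$ and a constant $\kappa>0$ such that the maximizer over $\G(N_{j_n},L_{j_n})$ satisfies
\[
\limsup_{n\to\infty}P\Big\{\|\hat g_n-g_0\|_2\le n^{-1/4-\kappa}\ \text{ and }\ \sqrt n\,|b_n(h)|\ge n^{\kappa}\Big\}=1.
\]
\end{theorem}

Su et al.\ (2024, Theorem 4.1) assert \eqref{clt} under the condition $\sqrt n\,\tau_n^2\to0$. For the architectures \eqref{arch}, their bound is $\tau_n^2\asymp K/n+j^{-8\alpha'/d}$. They print $\alpha'=\lfloor\alpha\rfloor$, whereas the corresponding approximation theorem of Jiao et al.\ (2023) has $\alpha'=\alpha$. For $j_n\asymp n^{1/(4\nu)}$ the condition holds when $2<\nu<4\alpha'/d$.

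With $\alpha'=\alpha$, Theorem~\ref{fixed} is therefore a counterexample in every dimension and at every smoothness for which the condition can be met. With $\alpha'=\lfloor\alpha\rfloor$ it is a counterexample whenever $\nu_0<4\lfloor\alpha\rfloor/d$. This includes all large $\alpha$, and all $\alpha$ slightly above an integer that exceeds $d/2$. One instance is $p=5$, $\alpha=6.1$ and $\nu=3.9$.

These networks are smaller than the rate-optimal ones, which correspond to $\nu=2a+1$. The next result concerns networks so large that approximation error does not dominate. Fix a width $N\ge d+1$ and a finite set $\mathcal W\subset[-1,1]$ that contains $0$ and $\pm1$. Let $\G^{\mathcal W}_L$ consist of the networks in $\G(N,L)$ whose hidden-layer parameters lie in $\mathcal W$. The output layer remains real-valued. We add two conditions.
\begin{itemize}
\item[(C3)] The first covariate $X_1$ is uniform and independent of $(X_2,\dots,X_p,C)$. The continuous function $g_*$ does not depend on $x_1$, and $\|g_*\|_\infty\le B$.
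\item[(C4)] The integers $\bar L_n$ satisfy $\log n\le\bar L_n=o(\sqrt n)$ and, for a constant $A_0$,
\[
\min\big\{\|g-g_*\|_2^2:\ g\in\G^{\mathcal W}_{\bar L_n}\big\}\le A_0\bar L_n/n .
\]
\end{itemize}
For unit exponential survival times, $g_*=0$ and the last inequality always holds.

\begin{theorem}[Failure without oversmoothing]\label{finite}
Assume (C1)--(C4) and let $0<\eta\le1/2$. There is a finite set $\mathcal H$ of trigonometric polynomials in $x_1$, not depending on $n$, and there are sets $\mathcal L_n\subset\{\bar L_n,\dots,2\bar L_n-1\}$ with at least $(1-\eta)\bar L_n$ elements, such that the following holds for the maximizer over $\G^{\mathcal W}_{L}$ along every sequence of depths $L\in\mathcal L_n$.
\begin{itemize}
\item[(i)] For suitable $h_n\in\mathcal H$, under $g_0=g_*+h_n/\sqrt n$,
\[
\liminf_{n\to\infty}P\big\{\sqrt n\,b_n(h_n)/\sigma_{h_n}\le-1/\eta\big\}\ge1-\eta,
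\]
where $\sigma_{h_n}$ is evaluated at $g_*$.
\item[(ii)] Under $g_0=g_*$, the expansion \eqref{clt} fails for at least one $h\in\mathcal H$.
\end{itemize}
\end{theorem}

\subsection{Hypothesis Testing}

For the hypothesis $H_0:g=g_0$ and a nonrandom weight $W$, the one-sample test of Su et al.\ (2024) uses
\[
T_w=\sqrt n\,\PP_n\big[\Delta W(Y,X)\{\hat g_n(Y,X)-g_0(Y,X)\}\big],
\qquad
\hat\sigma_w^2=\PP_n\{\psi(\hat g_n)[W]\}^2 .
\]
It rejects when $|T_w|>z\hat\sigma_w$, for a normal quantile $z$. Rescaling $W$ does not change the test, so any smooth weight can be placed in $\mathcal C^\alpha(B_0)$.

\begin{theorem}[Size of the one-sample test]\label{test}
Fix $z>0$.
\begin{itemize}
\item[(i)] In the setting of Theorem~\ref{fixed} with $W=h$, the probability of rejecting the true hypothesis tends to one along a subsequence.
\item[(ii)] In the setting of Theorem~\ref{finite}(i) with $W=h_n$ and $\eta<1/z$, the probability of rejecting the true hypothesis has lower limit at least $1-\eta$.
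\end{itemize}
\end{theorem}

Part (i) contradicts Theorem 4.2 of Su et al.\ (2024), for the values of $\alpha$ described after Theorem~\ref{fixed}. The missing term can be computed from the data. The next statement is the usual one-step correction (Bickel et al., 1993), which we include to identify that term.

\begin{proposition}[Corrected expansion]\label{repair}
Assume (C1) and (C2), and let $\|g_0\|_\infty\le B$. Let $\hat g_n$ be the maximizer over $\G(N,L)$, where $K/n+\min_{g\in\G(N,L)}\|g-g_0\|_2^2=o(n^{-1/2})$. Then, for every bounded $h$,
\[
\sqrt n\,b_n(h)+\sqrt n\,\PP_n\psi(\hat g_n)[h]=\sqrt n\,\PP_n\psi(g_0)[h]+o_p(1).
\]
If $W$ is bounded and $\sigma_W>0$, then $\{T_w+\sqrt n\,\PP_n\psi(\hat g_n)[W]\}/\hat\sigma_w$ is asymptotically standard normal under $H_0$.
\end{proposition}

Under these conditions \eqref{clt} is equivalent to the score equation $\PP_n\psi(\hat g_n)[h]=o_p(n^{-1/2})$. Our theorems show that exact maximization over a deep network does not guarantee this equation.

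\section{Concluding Remarks}

A convergence rate of $o(n^{-1/4})$ is not enough for plug-in inference with a deep hazard estimator. In practice the empirical score in Proposition~\ref{repair} should be checked or added to the statistic.

Several cases remain open. The main one is that of real-valued networks of rate-optimal or larger size. There a single layer can add much more than a constant to the log-likelihood, and the proof of Theorem~\ref{finite} does not apply. Our results also do not cover networks of bounded depth, the sparse networks of Zhong et al.\ (2022), or estimators defined by early stopping. We do not claim that the factor in \eqref{main} is sharp, and we have not examined the two-sample and goodness-of-fit tests.

\appendix
\section*{Supplementary Materials}

\section{Preliminary Lemmas}

Let $\phi(z)=e^z-1-z$ and
\[
\mu_f(t,x)=f_X(x)P(C\ge t\mid X=x)\exp\Big\{f(t,x)-\int_0^te^{f(s,x)}ds\Big\}.
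\]
For $\|f\|_\infty\le B+1$, the function $\mu_f$ lies between positive constants, and $f\mapsto\mu_f$ is Lipschitz in the supremum norm. For bounded $q$ we have $\PP[\Delta q(Y,X)]=\PP\int_0^Yqe^{g_0}=\int q\mu_{g_0}$. Hence, for $\|g\|_\infty,\|g_0\|_\infty\le B+1$,
\begin{equation}\label{KL}
\PP\{l(g_0)-l(g)\}=\int\phi(g-g_0)\mu_{g_0}\asymp\|g-g_0\|_2^2 .
\end{equation}
We also use the counting-process isometry $\PP\{\psi(g_0)[h]\,\psi(g_0)[q]\}=\int hq\mu_{g_0}$ (Fleming and Harrington, 1991). A \emph{net} of a class is a subset that comes within $1/n$ of every member in the supremum norm.

\begin{lemma}\label{entropy}
There is an absolute constant $c_*\ge1$ such that, for $d\le N\le N'\le3N$ and $L'\le3L$, the class $\G(N',L')$ has a net with at most $e^{c_*K}$ elements.
\end{lemma}

\begin{proof}
This is the usual parameter count (Schmidt-Hieber, 2020). By induction, the units of layer $k$ are bounded by $(N'+1)^k$, and they move by at most $k\epsilon(N'+1)^k$ when every parameter moves by at most $\epsilon$. Divide the parameter cube into cells of side at most $\{n(L'+1)(N'+1)^{L'+1}\}^{-1}$, and choose one member of the class from each cell that contains one. The bound follows because there are at most $(L'+1)N'(N'+1)$ parameters.
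\end{proof}

\begin{lemma}\label{emp}
Let $\G$ be a class of functions bounded by $B$ that has a net with at most $e^H$ elements, where $H\ge1$. Put $\varepsilon=\sqrt{H/n}$. Let $\|g_0\|_\infty\le B+1$, let $h$ be bounded, and let $\xi_g$ be one of
\[
l(g)-l(g_0),\qquad \{l(g)-l(g_0)\}^2,\qquad \Delta\,\{h(g-g_0)\}(Y,X),
\]
or $\{\psi(g)[h]\}^k-\{\psi(g_0)[h]\}^k$ with $k\in\{1,2\}$. With probability at least $1-2e^{-H}$,
\begin{equation}\label{dev}
|(\PP_n-\PP)\xi_g|\lesssim\varepsilon\|g-g_0\|_2+\varepsilon^2\qquad\text{for all }g\in\G .
\end{equation}
On this event for the first choice of $\xi_g$, every $\hat g$ that maximizes $\PP_nl$ to within $\varepsilon^2$ and every $g\in\G$ satisfy
\begin{equation}\label{oracle}
\|\hat g-g_0\|_2\lesssim\|g-g_0\|_2+\varepsilon,\qquad
\PP\{l(g)-l(\hat g)\}\lesssim\varepsilon\|g-g_0\|_2+\varepsilon^2 .
\end{equation}
The constants depend only on $B$, $c_0$ and $\|h\|_\infty$.
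\end{lemma}

\begin{proof}
Each $\xi_g$ is Lipschitz in $g$ for the supremum norm and satisfies
\[
|\xi_g|\lesssim\Delta|g-g_0|(Y,X)+\int_0^1|g-g_0|(s,X)\,ds .
\]
So it is bounded, and $\PP\xi_g^2\lesssim\|g-g_0\|_2^2$. Apply Bernstein's inequality at each point of the net with failure probability $2e^{-2H}$. Passing from the net to $\G$ costs $O(\varepsilon^2)$, which proves \eqref{dev}. It follows that
\[
\PP\{l(g)-l(\hat g)\}\lesssim\varepsilon\big(\|\hat g-g_0\|_2+\|g-g_0\|_2+\varepsilon\big).
\]
Together with \eqref{KL}, this gives \eqref{oracle}.
\end{proof}

\section{Proof of Theorem~\ref{bias}}

We prove a localized version, which is also needed for Theorem~\ref{fixed}. Recall that $a=\alpha/d>1/2$.

\begin{proposition}\label{core}
Let $Q_0,Q_1\subset[0,1]^d$ be disjoint closed axis-parallel cubes of the same size, and let $0<r\le1/4$. There are an integer $\ell=\ell(d)$ and positive constants $c,c',m_0$, depending only on $d,\alpha,\beta,r,B,c_0$ and the size of the cubes, with the following property.

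Assume \eqref{range}. Let $F$ be continuous and vanish on $Q_0\cup Q_1$, with
\begin{equation}\label{base}
\|F\|_\infty\le1/2,\qquad\min_{g\in\G(N,L)}\|g-F\|_\infty\le K^{-2a}.
\end{equation}
Let $(N^{(i)},L^{(i)})$, $1\le i\le m$, lie in $[N,2N]\times[L,2L]$ and satisfy $N^{(i+1)}\ge N^{(i)}+2$ and $L^{(i+1)}\ge L^{(i)}+\ell$.

Then there are an index $i$ and $C^\infty$ functions $f\in\mathcal C^\alpha(r)$ and $h\in\mathcal C^\beta(r)$, supported in $Q_0\cup Q_1$, such that the following holds under $g_0=F+f$. With probability at least $1-2e^{-K}$, every $\hat g_n$ that maximizes $\PP_nl$ over $\G(N^{(i)},L^{(i)})$ to within $K/n$ satisfies \eqref{main}.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{bias}]
Take $F=0$, $r=\min(B_0,1/4)$ and any two fixed cubes. The integer points of the box split into at most $2(L+1)+\ell(N+1)$ progressions with step $(2,\ell)$. By Proposition~\ref{core}, each progression contains fewer than $m$ pairs at which the conclusion fails. The fraction of such pairs is at most $(2+\ell)m/\min(N,L)$.
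\end{proof}

\begin{proof}[Proof of Proposition~\ref{core}]
The constants $c$ and $m_0$ in \eqref{range} are chosen last, small and large respectively. Decreasing $m$ by a factor of at most $2^d$, we may assume that it is a $d$th power. Write
\[
\G_i=\G(N^{(i)},L^{(i)})\quad(i\le m),\qquad\G_{m+1}=\G(N^{(m)}+2,L^{(m)}+\ell).
\]
Lemma~\ref{entropy} applies to all these classes.

\medskip\noindent{\it Step 1: the targets.}
For a cube $Q$, let $\varrho_Q(u)$ be the supremum distance from $u$ to the center of $Q$, divided by half the side length. Write $sQ=\{\varrho_Q\le s\}$.

Let $J$ be the least $d$th power with $mJ\ge16c_*K$, so that $mJ\asymp K$. Fix a nonzero $C^\infty$ function with values in $[0,1]$ and compact support in $(0,1)^d$. Divide $\frac14Q_0$ into $J$ equal cubes, and let $\varphi_1,\dots,\varphi_J$ be the copies of this function carried to those cubes. For $\omega\in\{-1,1\}^J$ put $w_\omega=\sum_k\omega_k\varphi_k$.

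Divide $Q_1$ into $m$ equal cubes $I_1,\dots,I_m$. Let $A_i$ be the dilation and translation that maps $I_i$ onto $Q_0$. Its Jacobian is $m$. Set
\[
\delta=c_1K^{-a},\qquad\gamma=c_2\sqrt m ,
\]
where $c_2$ is fixed in Step 3. Given sign vectors $\omega^1,\dots,\omega^m$, define
\[
v_i=\frac\delta\gamma\,w_{\omega^i},\qquad f_0=0,\qquad f_i=f_{i-1}+\gamma\,v_i\circ A_i .
\]
Thus $v_i$ is a coarse perturbation on $\frac14Q_0$, and $f_i-f_{i-1}$ is a fine copy of it on $\frac14I_i$.

The bumps have disjoint supports, so $\|f_i\|_{C^\alpha}\lesssim\delta(mJ)^a$ and $\|w_\omega\|_{C^s}\lesssim J^{s/d}$ for $s\in\{\alpha,\beta\}$. Take $c_1\le1/2$ small, and take $m_0$ large enough that $\gamma\ge1$. Then every function $f_{i-1}+sv_i$ with $0\le s\le1$ lies in $\mathcal C^\alpha(r)$ and is bounded by $\delta$. Since $m^4\le K$ and $a>1/2$, we also have
\begin{equation}\label{small}
m\delta\le1/m .
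\end{equation}

Define
\[
R(g,f)=\int\phi(g-F-f)\,\mu_F,\qquad D_i(f)=\min_{g\in\G_i}R(g,f).
\]
Then $R(g,f)\asymp\|g-F-f\|_2^2$ for $\|f\|_\infty\le\delta$. By \eqref{base},
\begin{equation}\label{Dsize}
D_1(0)\lesssim\delta^4,\qquad D_i(f)\lesssim\delta^2\quad\text{if }\|f\|_\infty\le\delta .
\end{equation}

\medskip\noindent{\it Step 2: the last target cannot be fitted.}
By the Varshamov--Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{mJ/8}>e^{c_*K}$ sign patterns $(\omega^1,\dots,\omega^m)$ that differ pairwise in at least $mJ/8$ places. The corresponding functions $F+f_m$ are at mutual $L_2$ distance at least a constant times $\delta$. They outnumber a net of $\G_{m+1}$. By \eqref{range}, $n\delta\ge c_1m/c$, so the radius $1/n$ of the net is negligible compared with $\delta$. Hence some pattern satisfies
\begin{equation}\label{capacity}
D_{m+1}(f_m)\ge c_3\delta^2 .
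\end{equation}
We fix this pattern.

\medskip\noindent{\it Step 3: moving a perturbation to the fine scale.}
We claim that
\begin{equation}\label{move}
D_{i+1}(f_i)\le D_i(f_{i-1}+v_i),\qquad1\le i\le m .
\end{equation}
Let $g\in\G_i$, and write $I=I_i$, $A=A_i$ and $v=v_i$. Let $\chi$ denote truncation to $[0,1]$, and let $[\,\cdot\,]_\theta$ denote coordinatewise truncation to $[-\theta,\theta]$. Define
\[
\theta_0=\chi(3-4\varrho_I),\qquad
\theta_1=B\chi\big(4\min(\varrho_I,\varrho_{Q_0})-3\big),\qquad
\theta_2=\chi(2-4\varrho_I),
\]
\[
\pi(u)=u+[Au-u]_{\theta_0(u)},\qquad
\tilde g=[g\circ\pi]_{\theta_1}+[\gamma\,g\circ\pi]_{\theta_2}.
\]
The map $\pi$ equals $A$ on $\frac12I$ and equals the identity outside $\frac34I$. On $I$, each coordinate of $\pi(u)$ lies between those of $u$ and $Au$. So $\pi$ maps $[0,1]^d$ into itself. Since $\theta_1\theta_2=0$, we have $|\tilde g|\le B$.

We first check that $\tilde g\in\G_{i+1}$. The maps
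\[
u\mapsto(\pi,\theta_1,\theta_2)\qquad\text{and}\qquad(\sigma(y),\sigma(-y),\theta_1,\theta_2)\mapsto[y]_{\theta_1}+[\gamma y]_{\theta_2}
\]
have nonnegative inputs. They are ReLU networks whose size depends only on $d$ and whose parameters are bounded by an integer $M\lesssim m$. Such a network can be rewritten with parameters in $[-1,1]$ as follows. Add a first layer with $M$ copies of each input, keep $M$ copies of every hidden unit, put $M$ units equal to one in every hidden layer, and spread each weight or shift evenly over the copies.

The outputs of the first map are nonnegative, so they can be stored in a hidden layer. Feed $\pi$ into $g$, carry $\theta_1$ and $\theta_2$ alongside in two extra units, and apply the second map with $y=g\circ\pi$. The result has depth at most $L^{(i)}+\ell(d)$ and width at most $\max\{N^{(i)}+2,O(m)\}$. This maximum is $N^{(i)}+2$ because $m\le cN$. Thus $\tilde g\in\G_{i+1}$.

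Now compare the integrands of $R(\tilde g,f_i)$ and $R(g,f_{i-1}+v)$. Their targets are $F+f_i$ (new) and $F+f_{i-1}+v$ (old).
\begin{itemize}
\item Outside $I\cup Q_0$, the targets agree and $\tilde g=g$.
\item On $(I\setminus\frac12I)\cup(Q_0\setminus\frac12Q_0)$, both targets vanish and $\tilde g=[g]_{\theta_1}$. Hence $\phi(\tilde g)\le\phi(g)$.
\item On $\frac12Q_0$, both $\tilde g$ and the new target vanish. The old target is $v$.
\item On $\frac12I$, the new target is $\gamma v\circ A$. It is bounded in absolute value by $\theta_2$, since $\theta_2=1$ on $\frac14I$. Hence $|\tilde g-\gamma v\circ A|\le\min\{2,\ \gamma|g-v|\circ A\}$.
\end{itemize}
Changing variables in the last region gives, for positive constants $c_4,c_5$ that depend only on $B$ and $c_0$,
\[
R(\tilde g,f_i)-R(g,f_{i-1}+v)\le\Big(\frac{c_4\gamma^2}{m}-c_5\Big)\int_{\frac12Q_0}(g-v)^2 .
\]
The choice $c_2^2=c_5/c_4$ proves \eqref{move}.

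\medskip\noindent{\it Step 4: some coarse perturbation is costly.}
By \eqref{move}, \eqref{capacity} and \eqref{Dsize},
\[
\sum_{i=1}^m\{D_i(f_{i-1}+v_i)-D_i(f_{i-1})\}\ge D_{m+1}(f_m)-D_1(0)\ge c_3\delta^2/2 .
\]
Choose $i$ whose summand is at least $\Omega=c_3\delta^2/(2m)$, and write $v=v_i$. Note that $\|v\|_\infty^2\lesssim\Omega$ and, by \eqref{small}, that $\delta^3\lesssim\Omega/m$.

Let $\epsilon$ be the reciprocal of a fixed integer, specified below. Cut the segment from $f_{i-1}$ to $f_{i-1}+v$ into $1/\epsilon$ equal parts. One of them starts at a function $f=f_{i-1}+sv$ with
\begin{equation}\label{slope}
D_i(f+\epsilon v)-D_i(f)\ge\epsilon\Omega .
\end{equation}
Put $g_0=F+f$. Consider any $g\in\G_i$ such that
\begin{equation}\label{near}
R(g,f)\le D_i(f)+\epsilon\Omega/4 ,
\end{equation}
and let $z=g-g_0$. By \eqref{Dsize}, $\|z\|_2\lesssim\delta$. The identity $\phi(z-y)-\phi(z)=-yz-y\phi(z)+e^z\phi(-y)$, together with \eqref{slope} and \eqref{near}, gives
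\[
\tfrac34\epsilon\Omega\le R(g,f+\epsilon v)-R(g,f)\le-\epsilon\int vz\,\mu_F+O(\epsilon\delta^3)+O(\epsilon^2\Omega).
\]
Fix $\epsilon$ so that the last term is at most $\epsilon\Omega/4$. Replacing $\mu_F$ by $\mu_{g_0}=\mu_F+O(\delta)$ changes the integral by $O(\delta^3)$. For large $m_0$ we conclude that
\[
-\int v(g-g_0)\,\mu_{g_0}\ge\Omega/4 .
\]
Take $h=c_6J^{-\beta/d}w_{\omega^i}$, with $c_6$ so small that $h\in\mathcal C^\beta(r)$. Then every $g$ that satisfies \eqref{near} has
\begin{equation}\label{popbias}
\Big|\int h(g-g_0)\,\mu_{g_0}\Big|\ge c_6J^{-\beta/d}\,\frac{\gamma\Omega}{4\delta}\asymp m^{\beta/d-1/2}K^{-(\alpha+\beta)/d}.
\end{equation}

\medskip\noindent{\it Step 5: the estimator satisfies \eqref{near}.}
Apply \eqref{oracle} to $\G_i$ with $H=c_*K$, taking for $g$ a minimizer of $R(\cdot,f)$. By \eqref{range}, $\varepsilon\lesssim c\,\delta/m$. So, with probability at least $1-2e^{-K}$, we have $\|\hat g_n-g_0\|_2\lesssim\delta$ and
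\[
R(\hat g_n,f)-D_i(f)=\PP\{l(g)-l(\hat g_n)\}+O(\delta^3)\lesssim\delta\varepsilon+\delta^3\lesssim(c+1/m)\,\Omega .
\]
For small $c$ and large $m_0$ this implies \eqref{near}. Now \eqref{popbias} gives \eqref{main}.
\end{proof}

\section{Proof of Theorem~\ref{fixed}}

We use the following consequence of Schmidt-Hieber (2020, Theorem 5). If $s>0$ and $\|F\|_{C^s}<\infty$, then for all large $M$ there is a ReLU network with parameters in $[-1,1]$, width $O(M)$ and depth $O(\log M)$ that approximates $F$ uniformly on $[0,1]^d$ with error $O(M^{-s/d})$.

\medskip\noindent{\it One stage.}
Fix $Q_0,Q_1,r$ as in Proposition~\ref{core}, and take $\beta=\alpha$. Fix a $C^\infty$ function $F$ that vanishes on the two cubes and has $\|F\|_\infty\le1/4$.

For large $n$, let $\bar\jmath$ be the power of two with $\bar\jmath\le n^{1/(4\nu)}<2\bar\jmath$, and put $(N,L)=(N_{\bar\jmath+1},L_{\bar\jmath+1})$. The $\bar\jmath/2$ architectures \eqref{arch} with $\bar\jmath<j\le3\bar\jmath/2$ lie in $[N,2N]\times[L,2L]$. Consecutive ones differ by at least $\log_2\bar\jmath\ge\max(2,\ell)$ in both coordinates. We have $K=\bar\jmath^{\,4+o(1)}=n^{1/\nu+o(1)}$, so the approximation result with $s=9\alpha$ gives \eqref{base}.

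Let $m$ be the integer part of a small constant times $\min\{\bar\jmath,\sqrt n\,K^{-a-1/2}\}$. It tends to infinity because $\nu>2a+1$. Proposition~\ref{core} provides $j$, $f$ and $h$ such that, with probability tending to one,
\[
\|\hat g_n-F-f\|_2\le n^{-a/\nu+o(1)},\qquad\sqrt n\,|b_n(h)|\ge n^{\vartheta/\nu-o(1)},
\]
where
\[
\vartheta=\frac\nu2-2a+\Big(a-\frac12\Big)\min\Big\{\frac14,\ \frac{\nu-2a-1}{2}\Big\}.
\]
The inequality $\nu>\nu_0$ is equivalent to $\vartheta>0$. Fix $\kappa>0$ with $2\kappa<\min\{\vartheta/\nu,\ a/\nu-1/4\}$. This choice does not depend on $F$, $r$ or the cubes.

\medskip\noindent{\it Combining the stages.}
Choose pairwise disjoint closed cubes $Q_0^k,Q_1^k$, $k\ge1$, the two cubes of each pair having the same size. Put $r_0=\min(B_0,1)$, $n_0=1$, $F_0=0$ and $H_0=r_0/2$.

At stage $k$, apply the preceding construction with these cubes, with $F=F_{k-1}$ and with radius $r_k=2^{-k-2}r_0n_{k-1}^{-2}$. We obtain $n_k>n_{k-1}$, an index $j_{n_k}$ and functions $f^{(k)},h^{(k)}\in\mathcal C^\alpha(r_k)$. Taking $n_k$ large, we ensure that under $F_k=F_{k-1}+f^{(k)}$, with probability at least $1-1/k$,
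\[
\|\hat g_{n_k}-F_k\|_2\le n_k^{-1/4-2\kappa},\qquad\sqrt{n_k}\,|b_{n_k}(h^{(k)})|\ge2k\,n_k^{2\kappa}.
\]
For each sample, at most one $\zeta\in\{1/k,2/k,\dots,1\}$ can satisfy
\[
|b_{n_k}(H_{k-1})+\zeta\,b_{n_k}(h^{(k)})|<|b_{n_k}(h^{(k)})|/(2k).
\]
Hence there is a nonrandom $\zeta_k$ for which this event has probability at most $1/k$. Put $H_k=H_{k-1}+\zeta_kh^{(k)}$. Under $F_k$, with probability at least $1-2/k$, the $L_2$ bound above holds and $\sqrt{n_k}\,|b_{n_k}(H_k)|\ge n_k^{2\kappa}$.

Since $\sum_{k\ge1}r_k\le r_0/4$, the limits $g_0=\lim F_k$ and $h=\lim H_k$ lie in $\mathcal C^\alpha(B_0)$, and $r_0/4\le h\le1$. Both $\|g_0-F_k\|_\infty$ and $\|h-H_k\|_\infty$ are at most $n_k^{-2}$. Replacing $(F_k,H_k)$ by $(g_0,h)$ therefore changes the law of a sample of size $n_k$ by $O(1/n_k)$ in total variation. It changes the $L_2$ error and the plug-in error by $O(n_k^{-2})$. This proves the assertion along $(n_k)$. For the remaining $n$, take $j_n=\lceil n^{1/(4\nu)}\rceil$. \qed

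\section{Proof of Theorem~\ref{finite}}

In this section $\PP$ is the law of $Z$ under $g_*$, $E$ is expectation under $\PP^n$, and $\xi_g=l(g)-l(g_*)$. For a sample $\bZ=(Z_1,\dots,Z_n)$, let
\[
\Phi_L(\bZ)=\max_{g\in\G_L^{\mathcal W}}\sum_{i=1}^n\xi_g(Z_i).
\]

\medskip\noindent{\it Step 1: folding barely changes the maximum.}
There are at most $|\mathcal W|^{LN(N+1)}$ choices of the hidden parameters. Discretizing the $N+1$ output parameters as in Lemma~\ref{entropy} shows that, for $L\ge\log n$, the class $\G_L^{\mathcal W}$ has a net of size $e^{O(L)}$. Each $\exp\sum_i\xi_g(Z_i)$ is a likelihood ratio and has mean one. Passing to the net changes $\Phi_L$ by $O(1)$. Jensen's inequality therefore gives $E\Phi_L\lesssim L$. In the other direction, (C4) and \eqref{KL} give $E\Phi_L\ge-O(\bar L_n)$ for $L\ge\bar L_n$.

Let $Z^\circ$ be $Z$ with $X_1$ replaced by $|2X_1-1|$. By (C3), $Z^\circ$ also has law $\PP$. If $g\in\G^{\mathcal W}_L$, then
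\[
g^\circ(t,x)=g(t,|2x_1-1|,x_2,\dots,x_p)
\]
belongs to $\G^{\mathcal W}_{L+2}$. Indeed, one layer copies the inputs with $x_1$ duplicated, and the next replaces the two copies by $\sigma(2x_1-1)$ and $\sigma(1-2x_1)$. These layers need $d+1$ units and parameters $0,\pm1$.

Since $\xi_g(Z^\circ)=\xi_{g^\circ}(Z)$, both $\Phi_L(\bZ)$ and $\Phi_L(\bZ^\circ)$ are at most $\Phi_{L+2}(\bZ)$. Their difference $\Gamma_L(\bZ)=\Phi_L(\bZ)-\Phi_L(\bZ^\circ)$ therefore satisfies
\[
E|\Gamma_L|\le2(E\Phi_{L+2}-E\Phi_L).
\]
The sum of the right side over $\bar L_n\le L<2\bar L_n$ telescopes, and is at most $c_7\bar L_n$ for a constant $c_7$. Let $\mathcal L_n$ be the set of depths in this range with $E|\Gamma_L|\le c_7/\eta$. It has at least $(1-\eta)\bar L_n$ elements. From now on $L\in\mathcal L_n$, and we drop the subscript $L$.

\medskip\noindent{\it Step 2: local alternatives.}
For a fixed integer $J$ and $\omega\in\{-1,1\}^J$, put
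\[
h_\omega(x)=J^{-1/4}\Big(\frac{2}{\PP\Delta}\Big)^{1/2}\sum_{k=1}^J\omega_k\sin(2\pi kx_1),\qquad\psi_\omega=\psi(g_*)[h_\omega].
\]
Let $\mathcal H$ be the set of all $h_\omega$. The isometry gives $\PP\psi_\omega\psi_{\omega'}=\omega\cdot\omega'/\sqrt J$. In particular, $\sigma^2_{h_\omega}=\sqrt J$.

For $s\in\{1,2\}$ and large $n$, let $\mathbb Q_{s,\omega}$ have density $1+s\psi_\omega/\sqrt n$ with respect to $\PP$. The density of the mixture $2^{-J}\sum_\omega\mathbb Q^n_{s,\omega}$ has second moment
\[
4^{-J}\sum_{\omega,\omega'}\Big(1+\frac{s^2\,\omega\cdot\omega'}{n\sqrt J}\Big)^n\le\{\cosh(s^2/\sqrt J)\}^J\le e^8 .
\]
Put $t_0=16e^8c_7/\eta^3$, which does not depend on $J$. By the Markov and Cauchy--Schwarz inequalities, each of the two mixtures gives the event $\{|\Gamma|>t_0\}$ probability at most $\eta/4$. Hence there is $\omega_n$ such that
\begin{equation}\label{tight}
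\mathbb Q^n_{1,\omega_n}(|\Gamma|>t_0)+\mathbb Q^n_{2,\omega_n}(|\Gamma|>t_0)\le\eta/2 .
\end{equation}

\medskip\noindent{\it Step 3: a coupling.}
Fix $\omega$ and omit it from the notation. There are finitely many $\omega$, so the $o_p$ terms below are uniform in $\omega$. Put $q=2\|\psi\|_\infty/\sqrt n$. Let $\mathbb V$ have density
\[
1+\frac{\psi}{\sqrt n}+\frac{\psi}{2\|\psi\|_\infty}
\]
with respect to $\PP$. For large $n$ this density lies in $[0,2]$, and $\mathbb Q_2=(1-q)\mathbb Q_1+q\mathbb V$.

Draw $\bZ$ from $\mathbb Q_1^n$. Form $\bZ'$ by replacing each $Z_i$, independently with probability $q$, by a new draw from $\mathbb V$. Then $\bZ'$ has law $\mathbb Q_2^n$.

Let $\hat g$ be the maximizer for $\bZ$. Under $\PP^n$, Lemma~\ref{emp} and (C4) show that
\begin{equation}\label{orders}
\|\hat g-g_*\|_2^2,\quad|\PP\xi_{\hat g}|,\quad|\PP_n\xi_{\hat g}|,\quad\PP\xi_{\hat g}^2,\quad\PP_n\xi^2_{\hat g}\qquad\text{are all }o_p(n^{-1/2}).
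\end{equation}
The same holds under $\mathbb Q_1^n$, whose density has second moment at most $e^{\sqrt J}$.

Given $\bZ$, the sum $\sum_i\{\xi_{\hat g}(Z_i')-\xi_{\hat g}(Z_i)\}$ has variance at most $2nq(\PP_n\xi_{\hat g}^2+2\PP\xi_{\hat g}^2)=o_p(1)$. Its conditional mean is
\[
nq(\mathbb V-\PP_n)\xi_{\hat g}=nq(\PP-\PP_n)\xi_{\hat g}+(1+q)\sqrt n\,\PP(\psi\xi_{\hat g})=\sqrt n\,\PP(\psi\xi_{\hat g})+o_p(1).
\]
Now $\xi_g=\psi(g_*)[g-g_*]-\int_0^Ye^{g_*}\phi(g-g_*)$. By the isometry and \eqref{orders}, the conditional mean equals $S+o_p(1)$, where
\[
S=\sqrt n\int h(\hat g-g_*)\,\mu_{g_*}.
\]
Using $\hat g$ as a candidate for the sample $\bZ'$, we obtain
\begin{equation}\label{envelope}
\Phi(\bZ')-\Phi(\bZ)\ge S+o_p(1).
\end{equation}

The reflection $X_1\mapsto1-X_1$ preserves $\PP$ and $Z^\circ$, and it changes the sign of $\psi$. So folding sends both $\mathbb Q_1$ and $\mathbb V$ to $\PP$. The pair $(\bZ^\circ,\bZ'^\circ)$ is therefore the same coupling with both laws equal to $\PP$. The calculation above, now without the terms in $\psi$, gives $\Phi(\bZ'^\circ)-\Phi(\bZ^\circ)\ge o_p(1)$. The folded pair is exchangeable, so this difference has a symmetric law and is itself $o_p(1)$. Subtracting it from \eqref{envelope} gives
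\[
S\le\Gamma(\bZ')-\Gamma(\bZ)+o_p(1).
\]
By \eqref{tight}, for $\omega=\omega_n$ we have $S\le2t_0+1$ with probability at least $1-\eta/2-o(1)$.

\medskip\noindent{\it Step 4: conclusion.}
Let $h_n=h_{\omega_n}$ and $g_0=g_*+h_n/\sqrt n$. Under $g_0$, one observation has density $1+\psi_{\omega_n}/\sqrt n+O(1/n)$ with respect to $\PP$. Its squared Hellinger distance from $\mathbb Q_{1,\omega_n}$ is $O(n^{-2})$. The laws of the two samples therefore differ by $o(1)$ in total variation. Since $\mu_{g_0}=\mu_{g_*}+O(n^{-1/2})$,
\[
\sqrt n\,b_n(h_n)=S-\sqrt J+o_p(1).
\]
Choose $J$ so large that $(2t_0+2-\sqrt J)/J^{1/4}\le-1/\eta$. This proves (i).

Suppose that \eqref{clt} held under $g_*$ for every $h\in\mathcal H$. By Le Cam's third lemma, $S$ would converge under each $\mathbb Q^n_{1,\omega}$ to a normal law with mean and variance $\sqrt J$. Then $\sqrt n\,b_n(h_n)/\sigma_{h_n}$ in (i) would be asymptotically standard normal. This contradicts (i), because $\eta\le1/2$, and proves (ii). \qed

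\section{Proofs of Theorem~\ref{test} and Proposition~\ref{repair}}

In each setting, along the subsequence in the case of Theorem~\ref{fixed}, we have $\|\hat g_n-g_0\|_2=o_p(n^{-1/4})$. Also, Lemma~\ref{emp} applies with $\varepsilon=o(n^{-1/4})$. By \eqref{dev},
\[
T_w=\sqrt n\,b_n(W)+o_p(1),\qquad\hat\sigma_w^2=\sigma_W^2+o_p(1).
\]
Theorem~\ref{test} now follows from Theorems~\ref{fixed} and~\ref{finite}(i).

For Proposition~\ref{repair}, note that $\PP\psi(g_0)[h]=0$ and
\[
\PP\psi(\hat g_n)[h]=-\int h\,(e^{\hat g_n-g_0}-1)\,\mu_{g_0}=-b_n(h)+O(\|\hat g_n-g_0\|_2^2).
\]
By \eqref{dev}, $(\PP_n-\PP)\{\psi(\hat g_n)[h]-\psi(g_0)[h]\}=o_p(n^{-1/2})$. These facts give the expansion. The central limit theorem then gives the statement about the test. \qed

\vspace{.2in}
\noindent{\large\bf References}
\begin{description}
\item Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). {\it Efficient and Adaptive Estimation for Semiparametric Models.} Johns Hopkins University Press.
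\item Buckley, J. and James, I. (1979). Linear regression with censored data. {\it Biometrika} {\bf 66}, 429--436.
\item Castillo, I. and Rousseau, J. (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. {\it The Annals of Statistics} {\bf 43}, 2353--2383.
\item Chen, X., Liao, Y. and Wang, W. (2023). Inference on time series nonparametric conditional moment restrictions using general sieves. arXiv:2301.00092.
\item Chen, X. and White, H. (1999). Improved rates and asymptotic normality for nonparametric neural network estimators. {\it IEEE Transactions on Information Theory} {\bf 45}, 682--691.
\item Cox, D. R. (1972). Regression models and life-tables. {\it Journal of the Royal Statistical Society: Series B} {\bf 34}, 187--220.
\item Ding, Y., Li, R., Liu, J. and Xue, L. (2026). Mitigating the curse of dimensionality in uniform convergence of deep neural networks via smooth activations. arXiv:2606.05599.
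\item Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. {\it Journal of Multivariate Analysis} {\bf 50}, 30--40.
\item Farrell, M. H., Liang, T. and Misra, S. (2021). Deep neural networks for estimation and inference. {\it Econometrica} {\bf 89}, 181--213.
\item Fleming, T. R. and Harrington, D. P. (1991). {\it Counting Processes and Survival Analysis.} Wiley.
\item Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\item Ingster, Yu. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models.} Springer.
\item Jiao, Y., Shen, G., Lin, Y. and Huang, J. (2023). Deep nonparametric regression on approximate manifolds: nonasymptotic error bounds with polynomial prefactors. {\it The Annals of Statistics} {\bf 51}, 691--716.
\item Katzman, J., Shaham, U., Cloninger, A., Bates, J., Jiang, T. and Kluger, Y. (2018). DeepSurv: personalized treatment recommender system using a Cox proportional hazards deep neural network. {\it BMC Medical Research Methodology} {\bf 18}, 24.
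\item Kvamme, H., Borgan, \O. and Scheel, I. (2019). Time-to-event prediction with neural networks and Cox regression. {\it Journal of Machine Learning Research} {\bf 20}, 1--30.
\item Leeb, H. and P\"otscher, B. M. (2005). Model selection and inference: facts and fiction. {\it Econometric Theory} {\bf 21}, 21--59.
\item Lin, D. Y. and Ying, Z. (1994). Semiparametric analysis of the additive risk model. {\it Biometrika} {\bf 81}, 61--71.
\item Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. {\it Econometrica} {\bf 62}, 1349--1382.
\item Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. {\it The Annals of Statistics} {\bf 48}, 1875--1897.
\item Shen, X. (1997). On methods of sieves and penalization. {\it The Annals of Statistics} {\bf 25}, 2555--2591.
\item Shen, X., Jiang, C., Sakhanenko, L. and Lu, Q. (2019). Asymptotic properties of neural network sieve estimators. arXiv:1906.00875.
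\item Su, W., Liu, K.-Y., Yin, G., Huang, J. and Zhao, X. (2024). Deep nonparametric inference for conditional hazard function. arXiv:2410.18021.
\item Telgarsky, M. (2016). Benefits of depth in neural networks. {\it Proceedings of the 29th Conference on Learning Theory}, 1517--1539.
\item Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation.} Springer.
\item Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. {\it Neural Networks} {\bf 94}, 103--114.
\item Zhong, Q., Mueller, J. W. and Wang, J.-L. (2022). Deep learning for the partially linear Cox model. {\it The Annals of Statistics} {\bf 50}, 1348--1375.
\end{description}

\end{document}
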